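# A Polynomial Subsumption Algorithm for Clauses of Bounded Determinate Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kietz and Lübbe showed that θ–subsumption D ⊢θ C is polynomial when D consists of a determinate part and small independent locals. We let the two notions interact, so that a variable may become determinate after non–determinate choices. We assume that each determinate variable is declared to be a function of one set of parent variables, that these declarations are acyclic, and that C respects them. For such clauses, of any arity and depth, we define a width w and decide D ⊢θ C deterministically in time n^{O(w log² w)}.

Suppose in addition that each literal contains variables of only boundedly many depths, as holds for bounded arity and for bounded depth. Then bounded width is equivalent to bounded degree–aware submodular width. Unbounded width makes subsumption W[1]–hard, provided the class is recursively enumerable and no clause repeats a predicate symbol. For these classes the algorithm therefore covers every polynomial case, unless FPT = W[1].

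## 1 INTRODUCTION

A learner in Inductive Logic Programming (ILP) repeatedly tests whether a hypothesis covers an example and whether one of its literals is redundant. Both tests are usually made with the following relation (Plotkin, 1970).

**Definition 1** *For clauses D and C, write D ⊢θ C if Dθ ⊆ C for some substitution θ.*

The test is NP–complete, so one asks which hypothesis languages make it polynomial. Kietz and Lübbe (1994, Theorem 5) gave an answer by combining the determinacy of Muggleton and Feng (1990) with the k–locality of Cohen (1993). They first match the literals whose match is forced. The rest of D must then fall into independent parts, each with at most k variables or at most k literals.

Locality has since been generalized in the study of conjunctive queries. Bounded hypertree width (Gottlob et al., 2002) and bounded fractional hypertree width (Grohe and Marx, 2014; Marx, 2010) give polynomial time. The weaker condition of bounded submodular width gives fixed–parameter tractability (Marx, 2013) and quasi–polynomial time (Lanzinger, 2026). The matching lower bounds (Grohe, 2007; Marx, 2013; Lanzinger, 2026) do not take determinacy into account.

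In that literature determinacy appears as functional dependencies. Adler (2008) obtains polynomial time from tree decompositions whose bags are generated, under the dependencies, by boundedly many variables or literals. Abo Khamis et al. (2017) introduce degree–aware submodular width and give a fixed–parameter algorithm for it. Deeds et al. (2026) classify the linear–time cases, under fine–grained hypotheses.

We treat dependencies of the kind that arise in ordered clauses: they are acyclic, and each variable is defined at most once. For these we prove three results.

- Subsumption is polynomial in the combined size of D and C whenever a *determinate width* is bounded (Theorem 1).
- If each literal spans boundedly many depths, this covers every class of bounded degree–aware submodular width (Theorem 10).
- Under the same condition nothing else is tractable, for recursively enumerable classes without repeated predicate symbols, unless FPT = W[1] (Corollary 14).

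The algorithms of Adler and of Abo Khamis et al. also allow dependencies outside our setting. We make no claim about those.

## 2 COMBINING DETERMINACY AND LOCALITY

We regard C as skolemized and let n ≥ 2 be the size of the input. A *match* of a literal e ∈ D is a substitution on vars(e) that maps e into C. Each literal has at most n matches. A *solution* is a substitution that restricts to a match of every literal.

**Definition 2** *A declaration for D calls each variable free or determinate. Each determinate variable v has a possibly empty set pa(v) of parents, and a guard, which is a literal containing v and pa(v). The parent relation must be acyclic. C respects the declaration if, for each determinate v, any two matches of its guard that agree on pa(v) agree on v.*

This condition can be checked in polynomial time. In an ordered clause one can declare v determinate whenever the first literal containing v determines it from that literal's earlier variables. From now on D comes with a declaration, which may leave all variables free.

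The *depth* of v is 0 if v has no parents, and otherwise one more than the largest depth of a parent. A *slice* of a literal is a nonempty set consisting of all its variables of one depth. Slices of different literals count as different. Let d = d(D) ≥ 1 be the least bound on the number of slices of a literal. Thus d is bounded if the arity or the depth is bounded, where arity means the number of variables in a literal.

**Definition 3** *The closure cl(Z) of a set Z of variables is the least superset of Z that contains each determinate variable whose parents it contains. Take the literals that have a variable outside cl(Z), and join two of them if they share such a variable. The connected components are the locals of Z.*

To *close* an assignment on Z is to extend it to cl(Z) by looking up the missing values in the guards. This may fail. For the restriction of a solution it succeeds and agrees with that solution.

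**Definition 4** *Nonnegative weights μ on the variables are admissible if every slice has weight at most 1. The determinate width w(D) is the least integer w ≥ 2 with the following property. For every admissible μ and every probability distribution π on the literals, there is a set Z with μ(Z) ≤ w all of whose locals have π–weight at most 1/2.*

Taking all variables for Z shows that w ≤ n.

Consider a determinate k–local clause after Algorithm 1 of Kietz and Lübbe has grounded its determinate part, and declare all remaining variables free. At most one local has π–weight above 1/2, and its variables have μ–weight at most k. Hence w ≤ max(2,k). The width also exploits determinacy that appears only after a choice.

**Example 1** *Let D consist of the literals f_i(x₁,x₂,u_i), g_i(u_i,x₃,v_i) and p_ij(v_i,v_j), for i,j ≤ m. The variables x₁, x₂, x₃ are free, u_i has parents x₁, x₂, and v_i has parents u_i, x₃. Initially nothing is determined and D is one large local. Its submodular width is at least m/2, even if every literal is enlarged to its closure. But cl({x₁,x₂,x₃}) contains all variables, so w(D) ≤ 3.*

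## 3 MAKING SUBSUMPTION POLYNOMIAL

**Theorem 1** *Given D with a declaration, and a clause C that respects it, D ⊢θ C can be decided deterministically in time n^{O(w log² w)}, where w = w(D). The algorithm need not be given w.*

We split D recursively along cuts, each taken from a one–parameter family. For any fixed solution, most cuts of a family carry values that can be guessed with inverse polynomial probability. We then show that these costs need not accumulate along the recursion, and that polynomially many sequences of cuts suffice. Probabilities only serve to bound the length of lists, which the algorithm enumerates.

### 3.1 BALANCED FAMILIES OF CUTS CAN BE COMPUTED

A *chain* is a sequence v₀,…,v_k, with k ≥ 0, in which v₀ is free and v_{i−1} ∈ pa(v_i). Induction on depth gives:

(1) v ∉ cl(Z) iff some chain ending in v avoids Z. Such a chain also avoids cl(Z).

A chain *meets* the literals that contain one of its variables. A *route* from a literal a to a literal b is a nonempty sequence of chains such that the first meets a, the last meets b, and consecutive chains meet a common literal. A route meets the literals that its chains meet.

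A *weighting* y gives a nonnegative number to each slice. Write |y| for its total, y(v) for the total over the slices containing the variable v, and y(X) for the total over the slices of the literals in X. The length of a chain is the sum of y(v) over its variables. The length of a route is the sum over its chains.

Let δ(a,b) be the least length of a route from a to b, or ∞ if there is none. Routes of at most n chains suffice. The function δ is symmetric and satisfies the triangle inequality. The value δ(a,a) may be positive, but δ(a,a) ≤ δ(a,b) for all b.

**Lemma 2** *If a route from a to b meets only literals of X, then δ(a,b) ≤ 2y(X).*

**Proof:** Take such a route with the fewest chains. No literal is met by two non–consecutive chains, since the chains between them could be dropped. Depth increases along a chain, so a chain has at most one variable in each slice. Every slice is therefore counted at most twice. □

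Call a distribution π on the literals *k–separable* if some y with |y| ≤ k satisfies

Σ_{a,b} π(a)π(b) min(1, δ(a,b)) ≥ 1/8.

**Lemma 3** *Every π is w(D)–separable. For rational π, k–separability can be decided, and a witness y found, in polynomial time.*

**Proof:** By the minimax theorem there is a random set Z, whose locals always have π–weight at most 1/2, such that the expectation of μ(Z) is at most w for every admissible μ. Linear programming duality gives y with |y| ≤ w and y(v) ≥ Pr[v ∈ Z] for all v.

By (1), a route from a to b that avoids Z puts a and b into one local. So min(1,δ(a,b)) is at least the probability that a and b are not in a common local. Its average over a and b is at least 1/2.

Maximizing the sum is a linear program in y and variables x_ab ∈ [0,1], where x_ab is at most the length of each route from a to b. Shortest routes can be found in polynomial time. One first computes, in the acyclic parent graph, the shortest chain meeting each pair of literals, and then the shortest concatenations. Hence the ellipsoid method applies (Grötschel et al., 1988). □

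Put γ = 1/32.

**Definition 5** *A slope consists of a weighting y by positive multiples of 1/n and a function f on the literals with |f(a) − f(b)| ≤ δ(a,b) for all a, b. It is balanced for π if each of the sets D⁰ = {f < 6} and D¹ = {f > 0} has π–weight at most 1 − γ or has at most one literal.*

**Lemma 4** *If π is k–separable, k ≥ 2, there is a slope balanced for π with |y| ≤ W, for an integer W = W(k) = O(k log k). For rational data it can be computed from a witness in polynomial time.*

**Proof:** For the witness, δ(a,b) > 1/16 with probability at least 1/16. Multiply y by 256. Now |y| ≤ K = 256k, and δ(a,b) > 16 with probability at least 1/16. Put B(p,r) = {a : δ(p,a) ≤ r} and ε = 1/⌈log₂(K/γ)⌉.

We find disjoint sets A and A′ at distance at least ε such that π(A) ≥ γ, and either π(A′) ≥ γ or A is a single literal with complement A′.

*Case 1: some ball B(p,7) has π–weight at least γ.* Let A be this ball and A′ the complement of B(p,8). Distances within B(p,8) are at most 16, so π(B(p,8))² ≤ 15/16. Hence π(A′) ≥ γ.

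*Case 2: Case 1 fails and some literal e has π(e) ≥ γ.* Then e ∉ B(e,7), so all distances from e exceed 7. Take A = {e}.

*Case 3: neither holds.* Start with Y = D. While some p has π(B(p,6) ∩ Y) ≥ γ/K, choose r among 6, 6+ε, …, 7−ε with

π(B(p,r+ε) ∩ Y) ≤ 2π(B(p,r) ∩ Y).

Such an r exists by the choice of ε. Make B(p,r) ∩ Y a *cluster* and delete B(p,r+ε) from Y. When this stops, form the graph on D that joins distinct literals at distance at most 1. For each component F of this graph, make F ∩ Y a cluster. The clusters are at mutual distance at least ε and have total weight at least 1/2.

Each cluster has weight at most γ. This is clear except for F ∩ Y with |F| ≥ 2. For such F, take a maximal subset N ⊆ F whose distinct members are more than 6 apart. As δ(p,p) ≤ 1 on F, the balls B(p,6), p ∈ N, cover F. So it suffices to show |N| ≤ K.

Suppose |N| ≥ 2. From p ∈ N, follow a path in F to the first literal b with δ(p,b) > 2. The routes of length at most 1 along this path meet only literals of B(p,3). Lemma 2 gives y(B(p,3)) > 1. These balls are disjoint, so |N| ≤ K.

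Now collect clusters into A until its weight reaches γ. The other clusters form A′, of weight at least 1/2 − 2γ.

In all cases, multiply y by 6/ε. Let f be 0 on A, and elsewhere the new distance from A, truncated at 6. Then f = 6 on A′. Finally, round the entries of y up to positive multiples of 1/n, which adds at most 1 to |y|. □

Without determinate variables, the minimax step appears in Lanzinger (2026). The linear program and the growing of balls follow Leighton and Rao (1999) and Korchemna et al. (2024). Our change is to measure distance along whole chains, so that a variable can be cut off at its ancestors.

### 3.2 MOST CUTS ARE CHEAP TO GUESS

Fix a slope (f,y). For a set X of literals, its *boundary* ∂X is the set of variables that occur both in X and in D∖X.

**Lemma 5** *One can compute intervals [l_v,r_v] such that:*

*(a) f(e) ∈ [l_v,r_v] whenever v occurs in e;*

*(b) if l_v + y(v) < t < r_v − y(v), then v is determinate and t lies in the interval of each parent of v.*

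**Proof:** Consider all sequences v = v₀,…,v_k with k ≥ 0 and v_{i−1} ∈ pa(v_i), and all literals e containing v_k. Put

r_v = max ( f(e) − Σ_{i≥1} y(v_i) ),  l_v = min ( f(e) + Σ_{i≥1} y(v_i) ).

These are path computations in an acyclic graph. Taking k = 0 gives (a). A parent v′ of v has r_{v′} ≥ r_v − y(v) and l_{v′} ≤ l_v + y(v).

If v is free and occurs in e₀, each of the sequences is a chain meeting e₀ and e. So r_v ≤ f(e₀) + y(v) and l_v ≥ f(e₀) − y(v), and the premise of (b) cannot hold. □

Call [l_v, l_v+y(v)] and [r_v−y(v), r_v] the *ends* of v. Let P = ⌈√n⌉². A *threshold* is a number

t = 1 + 3κ + z/P, with κ ∈ {0,1} and z ∈ {0,…,P−1}.

We call z its *index*.

**Lemma 6** *For every threshold t one can compute a set S_t ⊇ ∂{f < t} with the following property. For every set X of literals there is a random procedure Guess(t,X), which extends an assignment on ∂X to ∂X ∪ (S_t ∩ vars(X)) or fails. It assigns one variable at a time, with probabilities computable in polynomial time. For every solution θ there are charges c_t(e) ≥ 0 on the literals such that:*

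*(i) started on θ restricted to ∂X, the procedure follows θ with probability at least n^{−c_t(X)};*

*(ii) for each κ, the average of c_t(D) over all indices is at most 216|y|.*

**Proof:**

*Cells.* For α ∈ {0,1,2}, grid α consists of the cells [4^j(i+α/3), 4^j(i+1+α/3)), for integers i and j. Since 4α/3 = α + α/3, two cells of one grid are nested or disjoint.

Let λ_v be the power of 4 with 3y(v) < λ_v ≤ 12y(v). Over all three grids, the endpoints of cells of length λ_v are spaced λ_v/3 apart. So each end of v contains at most one of them. We can therefore give v a grid in which its two ends lie in cells J_v⁻ and J_v⁺ of length λ_v, possibly equal.

Let I_v be the interval J_v⁻ ∪ [l_v,r_v] ∪ J_v⁺, and let S_t = {v : t ∈ I_v}. By Lemma 5(a), S_t contains ∂{f < t}. Call v ∈ S_t *paid* if t lies in one of its two cells. By Lemma 5(b), an unpaid variable of S_t is determinate and has all its parents in S_t.

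Fix an order ≺ on the variables in which larger λ_v comes first. Process S_t by increasing depth. Within one depth, take the unpaid variables first and then the paid ones in the order ≺.

*Contexts.* Let s be a slice of e, and put p = f(e). An *item* of s is a pair (v,J), where v ∈ s and J is one of the cells of v. Divide the items into nine groups, according to the grid and to whether J contains p, lies right of p, or lies left of p. A cell of v right of p must be J_v⁺, and one left of p must be J_v⁻. So a variable occurs at most once in a group.

Order each group as follows:

- cells containing p, by ≺;
- cells right of p, by decreasing right endpoint, with ties broken by ≺;
- cells left of p, by increasing left endpoint, with ties broken by ≺.

The *context* of an item is the set of variables of the earlier items in its group.

We claim that if t ∈ J, the context of (v,J) lies in S_t and is processed before v. Let (v′,J′) be an earlier item. Note that v′ has the same depth as v. If both cells contain p, then J′ ⊇ J and v′ ≺ v, as required.

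Suppose both cells lie right of p. The interval I_{v′} contains p and J′, so it contains J. Thus v′ ∈ S_t, and we are done if v′ is unpaid. Otherwise t lies in a cell of v′, which is nested with J. There are two possibilities.

- The cell is J_{v′}⁻. It contains l_{v′} ≤ p, so it is not inside J. Hence it is longer than J, and v′ ≺ v.
- The cell is J′. If it were strictly inside J, the order of the group would force equal right endpoints, and the tie would put v first. So J′ ⊇ J, and v′ ≺ v by length or by the tie rule.

Cells left of p are treated symmetrically. This proves the claim.

*The procedure.* Go through the variables v of S_t ∩ vars(X) that are not in ∂X. All literals containing v belong to X. If v is unpaid, its parents are already assigned, and we look up its value in the guard.

If v is paid, let J be its cell containing t. Choose a slice s containing v with probability y(s)/y(v). By the claim, the context of (v,J) in s is already assigned. Choose uniformly a match of the literal of s that agrees with this context, and copy its value of v. Fail if there is no such match.

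*Charges.* Among the matches that agree with θ on the context, let n^{−b(s,v,J)} be the fraction that also agree with θ on v. Within a group these fractions telescope to a product of at least 1/n. So the numbers b(s,v,J) ≥ 0 sum to at most 9 over all items of s. Put

c_t(e) = Σ_s Σ_{(v,J) : t ∈ J} (y(s)/y(v)) · b(s,v,J),

where s ranges over the slices of e and (v,J) over the items of s.

By the weighted inequality of arithmetic and geometric means, a paid variable gets its value under θ with probability at least n^{−Σ_s (y(s)/y(v)) b(s,v,J)}. Multiplying these bounds gives (i).

Since λ_v ≥ 1/P, the fraction of indices with t ∈ J is at most 2λ_v ≤ 24y(v). So a slice s contributes at most 24·9·y(s) on average, which gives (ii). □

Bounding a threshold cut by conditional costs ordered by scale is an idea of Marx (2013). Averaging over a fractional cover is the idea behind the bound of Grohe and Marx (2014), and the shifted grids are the one–third trick of harmonic analysis. Determinacy adds a difficulty: a variable may be paid far from the literals that cover it. The left and right groups deal with this.

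### 3.3 THE COSTS OF NESTED CUTS STAY BOUNDED

Fix k with 2 ≤ k ≤ n, and let W = W(k). We build a binary tree in which each node u has a set D_u of literals and a measure m_u on all of D. At the root, D_u = D and m_u(e) = 1/n.

A node with |D_u| ≤ 1 is a leaf. Any other node receives a slope (f_u,y_u) with |y_u| ≤ W, balanced for the normalization of m_u. Its children u0 and u1 have

D_{ub} = D_u ∩ D^b,  m_{ub}(e) = (1+γ/2) · m_u(e) · [e ∈ D^b] + y_u({e}).

By Lemmas 3 and 4, the slopes can be found when k ≥ w.

Every inner node has m_u(D) ≤ M = 2W/γ, by induction, because (1+γ/2)(1−γ)M + W ≤ M. At distance j from the root, each literal of D_u has measure at least (1+γ/2)^j/n. Hence the tree has height O(log n) and is built in polynomial time.

Two literals of a set Y belong to the same *part* of Y if they are equal or are joined by a route meeting only literals of Y. Such a route stays within the part. Consequently, if X is a part of Y, the parts of X ∩ A are exactly the parts of Y ∩ A inside X. Moreover,

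(2) ∂X ⊆ cl(∂Y) for every part X of Y.

To see this, let v ∈ vars(X) lie outside cl(∂Y). By (1), it ends a chain that avoids ∂Y. Going backwards through the guards shows that the chain meets only literals of Y, hence only literals of X. So v ∉ ∂X.

A *history* of length j is a path u₁,…,u_{j+1} from the root, together with thresholds t₁,…,t_j. Write (f_i,y_i) for the slope at u_i. Let A_i be {f_i < t_i} if the path continues to child 0, and {f_i ≥ t_i} otherwise. Then A_i lies in the corresponding set D^b.

A *state* is a history together with a part X of A₁ ∩ … ∩ A_j, where the empty intersection is D. If |X| ≥ 2, the history ends at an inner node. The *predecessor* of length i consists of the first i steps and the part containing X.

For a given state, let X_i be the part of A_{i+1} ∩ … ∩ A_j that contains X. Thus X = X₀ ⊆ … ⊆ X_j, and X_{i−1} is a part of X_i ∩ A_i. Call step i *active* if X_i ⊄ A_i. An inactive step has X_{i−1} = X_i. By (2), ∂X_j ⊆ cl(∅) and

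(3) ∂X_{i−1} ⊆ cl( ∂X_i ∪ (S_{t_i} ∩ vars(X_i)) ).

This gives a *boundary procedure* for guessing the values on ∂X. Close the empty assignment and restrict it to ∂X_j. Then take the active steps i from the last to the first. For each, run Guess(t_i,X_i) with the slope at u_i, close the result, and restrict it to ∂X_{i−1}.

Fix a solution θ, and let c_i be its charges for step i. The *load* of the state is the measure

ν(e) = Σ { c_i(e) : i is active and e ∈ X_i }.

By Lemma 6(i), the boundary procedure follows θ with probability at least n^{−ν(D)}.

The *collar* of the threshold 1 + 3κ + z/P is the set of literals {3κ < f < 3κ+3}. The two collars of a slope are disjoint. Put G = 864W. A state is *careful* if every step i satisfies two conditions:

- c_i(D) ≤ G;
- the collar of t_i carries at most half the load of the predecessor of length i − 1.

**Lemma 7** *There is an integer L = O(W log W) such that every careful state ending at an inner node has ν(D) ≤ L.*

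**Proof:** Let g be the least integer with (1+γ/2)^g > 2M, and put L = 2G(g+1). We use induction on the length j.

The set X_i lies in A_{i+1},…,A_j, so the definition of the measures gives (1+γ/2)^{j−i} y_i(X_i) ≤ M. Hence y_i(X_i) < 1/2 for i ≤ j − g.

The last g steps contribute at most gG to ν(D). If no earlier step is active, we are done. Otherwise let i be the last active step with i ≤ j − g. It contributes at most G.

By Lemma 2, f_i varies by less than 1 on X_i. Since i is active, X_i has literals on both sides of t_i. So X_i lies inside the collar of t_i.

The steps before i contribute a measure supported in X_i. This measure is at most the load of the predecessor of length i − 1. Indeed, removing later steps only enlarges the sets X₁,…,X_{i−1} and keeps active steps active. By carefulness and induction, these steps contribute at most L/2. Altogether ν(D) ≤ gG + G + L/2 = L. □

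### 3.4 θ–SUBSUMPTION AT BOUNDED WIDTH IS IN P

There can still be n^{Θ(log n)} histories. We thin them out with walks in an expander, a device that goes back to Ajtai et al. (1987).

For every square P there is an explicit 8–regular multigraph on P vertices whose nontrivial eigenvalues have absolute value at most 5√2 (Gabber and Galil, 1981; Hoory et al., 2006, Section 8). Let Γ be a fixed power of it with normalized eigenvalue bound at most 1/6. Then Γ has constant degree Δ. By the expander mixing lemma, every set of at least P/4 vertices has at least 7P/8 neighbours. We identify the vertices of Γ with the indices.

**Lemma 8** *For every solution θ, the inner nodes u can be given indices z_u such that both thresholds with index z_u have c_t(D) ≤ G at u, and the indices of a parent and an inner child are adjacent in Γ.*

**Proof:** By Lemma 6(ii), the sum of c_t(D) over the two thresholds of an index has average at most 432W. So at least P/2 indices satisfy the first condition at u.

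Working upwards, let N_u consist of those among them that have a neighbour in N_{u′} for each inner child u′. Inductively, |N_u| ≥ P/2 − 2·P/8 = P/4. Now choose z_u ∈ N_u from the root downwards. □

**Algorithm 1**

1. Try k = 2, 3, … until the tree of Section 3.3 can be built.
2. List the states whose indices form a walk in Γ.
3. For each state, longest first, compute a table of assignments on ∂X.
   - If X is one literal, the table holds the restrictions of its matches.
   - Otherwise, list the results σ of all runs of the boundary procedure that have probability at least n^{−L}. For each σ and each threshold t continuing the walk, list the results τ of Guess(t,X) on σ that have probability at least n^{−G}. Enter σ if, for some t and τ, closing τ succeeds and gives a table entry on ∂X′ for every part X′ of X ∩ {f < t} and of X ∩ {f ≥ t}. Here the slope is that of the last node, and the tables are those of the extended histories.
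4. Accept iff closing the empty assignment succeeds and gives a table entry on ∂X for every state of length 0, that is, for every part X of D.

**Proof of Theorem 1:**

*Soundness.* We show that every entry for X extends to a solution of the literals in X. This is clear for one literal. Otherwise the sets X′ partition X, and by induction each has a solution that agrees on ∂X′ with the closure of τ. A variable shared by two of them lies in both boundaries, so these solutions can be combined. A variable of ∂X lies in some ∂X′, so the result extends σ. The same argument applies to step 4.

*Completeness.* Let θ be a solution, and take the indices of Lemma 8. We show, longest first, that every careful state using these indices has the restriction of θ in its table. This is clear if |X| = 1.

If |X| ≥ 2, Lemma 7 shows that this restriction is listed as some σ. One of the two collars at the last node u carries at most half the load. Take the threshold t with this collar and index z_u. By Lemma 6(i), the restriction of θ is listed as some τ. All the extended states are careful. By (3), closing τ gives the values of θ on their boundaries, and these are table entries by induction. So σ is entered. States of length 0 are careful, so the algorithm accepts.

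*Time.* Step 1 ends with k ≤ w. There are at most P(4Δ)^j listed histories of length j, and j = O(log n). So there are n^{O(1)} states.

We identify a run with the sequence of values it assigns. At each stage at most n^L partial runs have probability at least n^{−L}, and each has at most n continuations. They can therefore be enumerated stage by stage, and likewise for G. The total time is n^{L+G+O(1)} = n^{O(w log² w)}. □

## 4 REDUCING CLAUSES OF BOUNDED WIDTH

A clause is *reduced* if it θ–subsumes none of its proper subsets. Kietz and Lübbe (1994, Theorem 7) reduce determinate k–local clauses in polynomial time. The same is possible at bounded width.

**Corollary 9** *If the skolemization of D respects the declaration of D, then a reduced subclause equivalent to D can be computed in time n^{O(w log² w)}.*

**Proof:** Start with D′ = D. For each literal e in turn, delete e from D′ if D ⊢θ D′∖{e}. Every subset of D respects the declaration, and the left side is always D, so Theorem 1 applies to each test.

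The final D′ is equivalent to D. If it subsumed D′∖{e} for some e ∈ D′, then so would D, and e would have been deleted. □

## 5 LOCATING THE LIMIT OF TRACTABILITY

In this section slopes are taken with n equal to the size of D.

### 5.1 DETERMINATE WIDTH AND SUBMODULAR WIDTH

Call a monotone submodular function h on sets of variables *feasible* if h(∅) = 0, h(vars(e)) ≤ 1 for every literal e, and h(pa(v) ∪ {v}) = h(pa(v)) for every determinate v.

A *tree decomposition* of D is a tree of sets of variables, called bags. The variables of each literal must lie in some bag, and the bags containing any one variable must be connected. Put

sw(D) = sup over feasible h of min over tree decompositions of max over bags B of h(B).

This is the degree–aware submodular width of Abo Khamis et al. (2017), for the declared dependencies and equal relation sizes. If all variables are free, it is the submodular width of Marx (2013).

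**Theorem 10** *w(D) ≤ max(2, ⌈d·sw(D)⌉), and sw(D) = O(w log² w).*

**Proof:** Given an admissible μ, put h(Y) = min{ μ(Z) : Y ⊆ cl(Z) }/d. All conditions for feasibility except submodularity are immediate.

By acyclicity, d·h(Y) is the minimum over U ⊇ Y of

μ({ v ∈ U : v is free or pa(v) ⊄ U }).

A free variable contributes a modular function of U. A determinate v contributes μ(v)·([v ∈ U] − [pa(v) ∪ {v} ⊆ U]), which is submodular. Minimizing over supersets preserves submodularity, so h is feasible.

Take a tree decomposition with h(B) ≤ sw(D) for all bags, and assign each literal to a bag containing its variables. Given π, choose a bag B whose removal leaves subtrees of π–weight at most 1/2. Choose Z with B ⊆ cl(Z) and μ(Z) ≤ d·sw(D). Each local of Z is assigned within one of these subtrees. This proves the first bound.

For the second, let h be feasible. In the proof of Lemma 6, replace b(s,v,J) by h(U ∪ {v}) − h(U), where U is the context. Each group again sums to at most 1, so (ii) holds.

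Add the variables in the order of the procedure. By submodularity, an unpaid variable adds nothing to h. A paid one adds at most b(s,v,J) for every slice s containing it, hence at most the weighted average. So (i) becomes

h( ∂X ∪ (S_t ∩ vars(X)) ) ≤ h(∂X) + c_t(X).

Closure does not change h. Lemmas 7 and 8 use only (ii) and the nonnegativity of the charges. With k = w, careful states with |X| ≥ 2 therefore have h(∂X) ≤ L.

Split D into its parts, and continue along careful states down to single literals. This gives a tree of sets of literals. Give a leaf {e} the bag vars(e), and an inner node the union of the boundaries of its children. A variable then occupies exactly the subtree spanned by the leaves in which it occurs, so this is a tree decomposition. By (2) and (3), every bag has h–value at most L + G. □

### 5.2 UNBOUNDED WIDTH IS HARD

A *routing* draws literals a and b independently from some distribution, and then either returns a random route from a to b or fails. It is *total* if it never fails. Its *congestion* is the maximum, over all literals, of the probability that the returned route meets that literal.

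**Lemma 11** *A routing with failure probability at most 1/8 and congestion η yields a total routing with congestion at most 8η.*

**Proof:** Call a literal a *good* if the failure probability given a is at most 1/4. The good literals have probability at least 1/2.

Draw a and a′ conditioned on being good. Then draw b from the original distribution, and draw routes from a to b and from a′ to b. For fixed a and a′, condition on both succeeding, an event of probability at least 1/2. Concatenating the two routes gives congestion at most 2(2η + 2η). □

**Lemma 12** *If k ≥ 2 and w(D) > 44W(k) + d, then D has a total routing with congestion at most d/k.*

**Proof:** Suppose first that every distribution is k–separable, and let μ and π be as in Definition 4. For a slope and a real t ∈ [1,2), let Z_t contain the variables that have t in one of their ends. The average of μ(Z_t) is at most 2Σ_v μ(v)y(v) ≤ 2|y|.

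By Lemma 5 and induction on depth, cl(Z_t) contains every v with t ∈ [l_v,r_v]. So each local of Z_t lies in D⁰ or in D¹.

Start with Z = ∅. While Z has a local X with π(X) > 1/2 and |X| ≥ 2, take a slope balanced for π conditioned on X, and add to Z a set Z_t with μ(Z_t) ≤ 2W. Each new local inside X is a single literal or has weight at most (1−γ)π(X). As (1−γ)²² < 1/2, there are at most 22 rounds.

If a single literal remains as a local of weight above 1/2, add its variables at cost at most d. This shows w(D) ≤ 44W + d, contrary to the hypothesis.

So some π is not k–separable. Consider the following game. One player chooses y with |y| ≤ k. For each pair (a,b), the other player either fails and pays 1, or chooses a route of at most n chains and pays its length. Payments are averaged with weights π(a)π(b).

The value of the game is below 1/8. By the minimax theorem, some routing pays at most 1/8 against every y. Taking y = 0 bounds its failure probability by 1/8. Putting weight k on one slice shows that the route uses a variable of that slice with probability at most 1/(8k). Hence the congestion is at most d/(8k), and Lemma 11 applies. □

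For a class 𝓛 of clauses with declarations, let SUB(𝓛) be the problem of deciding D ⊢θ C for D ∈ 𝓛 and any clause C that respects its declaration. The parameter is the size of D.

**Theorem 13** *Let 𝓛 be recursively enumerable, and suppose that no clause of 𝓛 repeats a predicate symbol. If w/(d log 2d) is unbounded on 𝓛, then SUB(𝓛) is W[1]–hard.*

**Proof:** We reduce from Grid Tiling, which is W[1]–hard in the size of the grid (Cygan et al., 2015, Section 14.4). Each of the q ≥ 4 positions of a square grid has a set of pairs over {0,…,N−1}. One must choose a pair at every position so that vertical neighbours agree in the first coordinate and horizontal neighbours agree in the second. Call a pair of neighbouring positions a *link*.

*Hubs.* By Lemma 12 with k = qd, some D ∈ 𝓛 has a total routing with congestion at most 1/q. Let η be the infimum of the congestions of its total routings, so that 1/|D| ≤ η ≤ 1/q. Fix one with congestion at most 2η. Let π be its distribution, and put β = η/8.

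We choose literals e₁,…,e_q, called *hubs*, and disjoint events E₁,…,E_q of probability β, such that the route meets e_i on E_i. Suppose the first i − 1 are chosen, and let the routing fail on their events. The failure probability is at most qβ ≤ 1/8. By Lemma 11 and the definition of η, the remaining congestion is at least β. This provides e_i and E_i, using an extra coin to make the probability exact. Hubs need not be distinct.

*Routes for the links.* For a link {i,j}, draw an outcome conditioned on E_i. An initial segment of its route joins its first endpoint a to e_i. In the same way, E_j gives a route joining some a′ to e_j. Now draw b from π, and use the routing to join a and a′ to b. Together these four pieces form a route from e_i to e_j.

Fix a literal e. Since the events are disjoint, the probabilities that the piece from e_i to a meets e sum, over i, to at most 2η/β = 16. The distributions of a sum to at most π/β, so the same bound holds for the pieces from a to b. Each position has at most four links. Hence the expected number of links whose route meets e is at most 128.

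Approximating the probabilities by rationals gives an integer m and m routes for each link, such that every literal is met by at most 129m of all these routes, counted with multiplicity. The reduction finds D, the hubs and such routes by exhaustive search, in time depending only on q.

*The clause C.* Write the value of each link with m digits in base ⌈N^{1/m}⌉, and let each of its routes carry one digit. The value of a variable will be a constant naming the digits of the routes that contain it.

For a literal e, consider all assignments of digits to the routes meeting e. Keep an assignment if, at every position whose hub is e, the values of the incident links agree with some allowed pair. Put the corresponding instances of e into C. There are at most 2^{129m}N^{129} assignments for each literal, so this is a parameterized reduction.

As predicate symbols are not repeated, these instances are the only matches of e. A determinate variable on a chain has a parent on the same chain, so each of its digits is held by a parent. Hence C respects the declaration.

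A tiling clearly gives a solution. Conversely, in a solution all variables of a route hold the same digit for it. This is because consecutive variables of a chain share a guard, and consecutive chains meet a common literal. So every link has a single value, and the tests at the hubs give a tiling. □

If D is a Horn clause whose head variables are declared determinate without parents, then no route meets the head, and C is a Horn clause too.

Embedding a hard problem along routes is the method of Marx (2013). Deeds et al. (2026) use embeddings that respect functional dependencies. Splitting values into digits to obtain W[1]–hardness follows Lanzinger (2026), and routing through a random intermediate point is due to Valiant and Brebner (1981).

**Corollary 14** *Let 𝓛 be recursively enumerable, with d bounded and with no predicate symbol repeated in a clause. If FPT ≠ W[1], the following are equivalent:*

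1. *SUB(𝓛) is solvable in polynomial time.*
2. *SUB(𝓛) is fixed–parameter tractable.*
3. *𝓛 has bounded determinate width.*
4. *𝓛 has bounded degree–aware submodular width.*

**Proof:** Statement 1 implies 2. Theorem 13 shows that 2 implies 3, and Theorem 1 that 3 implies 1. By Theorem 10, statements 3 and 4 are equivalent. □

## 6 CONCLUSION

Determinacy and locality can be applied in alternation, with the cuts depending on the solution sought. For acyclic declarations with one definition per variable, this gives a polynomial subsumption test at bounded determinate width, whatever the arity and depth. Under the hypotheses of Corollary 14, which cover both bounded arity and bounded depth, no further class is tractable.

The constants are large, and the algorithm has not been implemented. On k–local clauses, direct search remains faster. Our classification leaves open cyclic or multiple definitions, literals that span unboundedly many depths, and classes that are tractable only because of repeated predicate symbols.
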